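# Assessing Everyone's Centrality on One Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the egocentric betweenness centrality (EBC) of *every* node in an $n$-node network can be published under $\epsilon$-edge differential privacy at roughly the cost of publishing one score. It can. For a trusted curator and fixed $\epsilon$, the optimal approximation factor is $\Theta(\epsilon^{-1}\log n)$, for any additive error between $n^{1+o(1)}$ and $n^2/100$. When $k$ distrusting providers hold the network, two rounds give factor $O(k\epsilon^{-1}\log^2 n)$, with additive error nearly linear in each node's degree. Both results use a private table of all 2-path counts with relative error $\gamma$ and additive error $O(k\log^2 n/(\epsilon\gamma))$, which is optimal for fixed $k$. The mechanisms are information-theoretic and are not known to run in polynomial time.

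## 1 Introduction

Egocentric betweenness centrality [3] scores a node by how much its neighbours need it in order to reach each other. Roohi, Rubinstein and Teague [1] showed how competing communication providers can jointly estimate this score while each protects its edges.

Their protocol treats one node, named in advance. The application they propose is to find the people who matter most to the spread of misinformation, and that calls for everybody's score. Dividing the privacy budget among $n$ runs makes the noise as large as the largest possible score. Nor do the runs use disjoint data, since one edge can lie in every ego network.

We show that the $n$ scores can nevertheless share one budget. Our contributions are:

1. A theorem that turns concentration under random sampling into a pure differentially private mechanism (Theorem 1);
2. A one-round release of all 2-path counts, in the whole graph and inside every ego network, with relative error $\gamma$ and additive error $O(k\log^2 n/(\epsilon\gamma))$ (Theorem 3);
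3. A two-round $k$-party protocol approximating all EBC scores within a factor $O(k\epsilon^{-1}\log^2 n)$ (Theorem 5);
4. A curator's mechanism that reduces the factor to $O(\epsilon^{-1}\log n)$ (Theorem 6);
5. Lower bounds matching item 4, and matching item 2 for fixed $k$ (Theorems 7 and 8).

A *single* score already requires the factor in item 4 at confidence $1-1/n$. Our multi-party protocol also needs no more communication for all nodes than [1] uses for one. Two limitations remain. Theorem 1 obtains its mechanism from an exponentially large linear program. For $k\ge2$, our upper and lower bounds on the EBC factor differ by a factor $O(k\log n)$.

## 2 Related Work

Private EBC of one node was studied for two parties in [2] and for many in [1], whose path counts receive noise of scale up to order $n/\epsilon$. He et al. [6] estimate the common neighbours of one pair under local privacy. For the whole table of path counts, Gaussian noise and randomised response have additive error about $\sqrt n$. We know of no earlier polylogarithmic bound, even with relative error allowed.

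Blum, Ligett and Roth [8] used sampling to design private releases of linear queries. Ghazi et al. [9] obtain relative error under approximate privacy. Fitzsimons [10] and Zou [11] attain the square-root rate under pure privacy. Path counts are not linear in edges. They are linear in adjacency lists, but these form a universe of size $2^n$, so those results give additive error at least $\sqrt n$.

Ghazi, Kumar, Manurangsi and Steinke [12] study *per-attribute* privacy for $M$ records of $d$ bits. They bound an averaged error for marginals and leave a maximum-error bound open. Corollary 2 supplies one, under pure privacy and within a factor $O(\sqrt{\log (Md)})$ of their averaged bound.

Our proofs borrow several ideas. Lemma 10 optimises an information-bottleneck objective [13] and yields the dual form of a strong data-processing inequality [14]. We iterate moment generating functions in the manner of Aida and Stroock [15], and normalise weights as in the exponential mechanism [16] and in [10]. Our second round adapts the triangle protocol of [7]. Theorem 6 uses a simple case of approximate inclusion–exclusion [17]. The lower bounds are packing arguments, as in [18].

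## 3 Preliminaries

### 3.1 Egocentric Betweenness Centrality

Let $(V,E)$ be a simple graph with $n\ge8$ nodes. Node $a$ has neighbourhood $N_a$ and degree $d_a$. For $U\subseteq V$, put $c_U=|\{w:U\subseteq N_w\}|$. Thus $c_{ij}$ counts the 2-paths from $i$ to $j$, and $c_{aij}$ counts those whose middle node lies in $N_a$. An *open pair* of $a$ is a non-adjacent pair $\{i,j\}\subseteq N_a$.

**Definition 1.** For $\lambda\ge1$, let
$$\mathrm{EBC}_\lambda(a)=\sum_{\{i,j\}\text{ open pair of }a}\frac1{\lambda+c_{aij}}.$$
The egocentric betweenness centrality [3] is $\mathrm{EBC}(a)=\mathrm{EBC}_1(a)$.

Clearly $\mathrm{EBC}(a)/\lambda\le \mathrm{EBC}_\lambda(a)\le\mathrm{EBC}(a)$.

### 3.2 Differential Privacy on Graphs

We encode a graph as a bit vector with one coordinate per pair of nodes [5].

**Definition 2 ([4]).** A mechanism is *$\epsilon$-DP* if changing one input bit multiplies the probability of any output event by at most $e^\epsilon$.

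We use the Laplace mechanism, randomised response and adaptive composition without further comment. In upper bounds, $0<\epsilon\le1$.

## 4 Problem Statement

We use the model of [1]. The nodes are partitioned into non-empty sets $V_\alpha$, one for each of $k$ parties. The case $k=1$ is a trusted curator.

**Problem (Private All-Nodes EBC).** The parties must publish an estimate $\mathrm{pEBC}(a)$ for every $a\in V$, assuming that:

- **A1.** The nodes and their partition are public.
- **A2.** Party $\alpha$ knows exactly the edges incident to $V_\alpha$.
- **A3.** Whatever the others send, the messages of $\alpha$ are jointly $\epsilon$-DP in those edges.

The estimates are *$(K,B)$-accurate* if, simultaneously for all $a$,
$$\mathrm{EBC}(a)-B\le\mathrm{pEBC}(a)\le K\cdot\mathrm{EBC}(a)+B.$$
Each edge is known to at most two parties, so the whole transcript is $2\epsilon$-DP. Lower bounds for a curator therefore apply to every $k$.

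## 5 Multi-Party Private EBC for All Nodes

Each party first publishes synthetic edges, from which anyone can estimate any path count. The owner of each node then sums reciprocals of these estimates. Proofs are in the Appendix.

### 5.1 Private Synthetic Data

A *sampler* for inputs $x\in\{0,1\}^N$ has a flip probability $\eta\in(0,1/2]$ and finitely many *records*. Record $r$ is a set of coordinates with a *rate* $p_r\in(0,1)$. Independently for each $r$, the sampler outputs $Y_r=\bot$ with probability $1-p_r$. Otherwise $Y_r$ is a copy of $x|_r$ with each bit flipped independently with probability $\eta$. The sampler's *exposure* is $p=\max_e\sum_{r\ni e}p_r$.

A *statistic* is a function $g(Y)\ge0$, with mean $F_g(x)=\mathbb E[g(Y)\mid x]$. It has *scale* $b>0$ on a set $\mathcal X_0$ of inputs if
$$\ln\mathbb E\big[e^{tg(Y)/b}\,\big|\,x\big]\le(t+t^2)F_g(x)/b\qquad(x\in\mathcal X_0,\ |t|\le1/4).\tag{1}$$

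**Theorem 1.** *Fix a sampler, a non-empty $\mathcal X_0\subseteq\{0,1\}^N$, and finitely many statistics $g$ with scales $b_g$ on $\mathcal X_0$. Let $z_g>0$ satisfy $2\sum_g e^{-z_g}<\beta\le1$. There is a mechanism that is $4p\ln(1/\eta)$-DP on all of $\{0,1\}^N$ and outputs some $\hat x\in\mathcal X_0$. On every $x\in\mathcal X_0$, with probability at least $1-\beta$,*
$$\Big|\sqrt{F_g(\hat x)}-\sqrt{F_g(x)}\Big|\le8\sqrt{b_gz_g}\qquad\text{for all }g.$$

The sample appears only in the analysis. Publishing it would reveal the sampled bits almost exactly.

**Corollary 2.** *Take $M$ records of at most $d$ coordinates each, with $Md\ge2$ and every coordinate in at most $\Delta$ records. Take $Q$ queries $q(x)=\sum_r q_r(x|_r)$, where the $q_r$ are arbitrary functions into $[0,1]$. For $0<\beta<1$, some $\epsilon$-DP mechanism outputs $\hat x$ such that, with probability at least $1-\beta$,*
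$$\Big|\sqrt{q(\hat x)}-\sqrt{q(x)}\Big|\le20\sqrt{\Delta\ln(Md)\ln(4Q/\beta)/\epsilon}\qquad\text{for all }q.$$

The record length enters only through its logarithm. This lets us use entire adjacency lists as records.

### 5.2 Private Path Count Table

Party $\alpha$ applies Corollary 2 to the adjacency lists of its nodes. Its queries are its shares $c^\alpha_U=|\{w\in V_\alpha:U\subseteq N_w\}|$ for $|U|\in\{2,3\}$. It broadcasts the synthetic edges $\hat x_\alpha$, and everyone computes $\hat c_U=\sum_\alpha c_U^\alpha(\hat x_\alpha)$.

**Theorem 3.** *Let $\Lambda=12800\,k\epsilon^{-1}\ln^2n$. This release is $\epsilon$-DP for each party. With probability at least $1-n^{-2}$, all pairs and triples $U$ satisfy $|\sqrt{\hat c_U}-\sqrt{c_U}|\le\sqrt\Lambda$, and hence*
$$|\hat c_U-c_U|\le\gamma c_U+2\Lambda/\gamma\qquad\text{for every }\gamma\in(0,1].\tag{2}$$

### 5.3 AllEBC: The Complete Protocol

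The owner of $a$ knows $N_a$, but may not know which pairs in it are open. Randomised response supplies this information. Once the first round is public, the sum for $a$ depends only on edges incident to $a$, so each edge is charged for just two scores.

**Algorithm 1 (AllEBC).** The parameter is $\gamma\in(0,1/2]$. Let $\Lambda$ be as in Theorem 3 for budget $\epsilon/4$, and set $\lambda=8\Lambda/\gamma^2$. Party $\alpha$ proceeds as follows.

*Round 1.*

1. Broadcast $\hat x_\alpha$ as in Section 5.2, with budget $\epsilon/4$.
2. For all $i<j$ with $i\in V_\alpha$, broadcast the bit $\mathbf 1[\{i,j\}\notin E]$, flipped with probability $\pi=1/(1+e^{\epsilon/4})$. Everyone sets $Z_{ij}=(\text{bit}-\pi)/(1-2\pi)$.
3. For each $a\in V_\alpha$, broadcast $D_a=\max\{0,\lceil d_a+\mathrm{Lap}(8/\epsilon)+32\epsilon^{-1}\ln n\rceil\}$.

*Round 2.*

4. For each $a\in V_\alpha$, let $N'_a$ be its first $\min\{d_a,D_a\}$ neighbours in a fixed order. Broadcast
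$$S_a=\sum_{\{i,j\}\subseteq N'_a}\frac{Z_{ij}}{\lambda+\hat c_{aij}}+\mathrm{Lap}\!\left(\frac{80D_a}{\epsilon^2\lambda}\right).$$

**Theorem 4.** *AllEBC is $\epsilon$-DP for each party.*

*Communication complexity.* The parties broadcast $O(n^2)$ bits and $2n$ numbers in total. Point-to-point links multiply this by $k$, which is within the $O((k+n)kn)$ used in [1] for one node.

## 6 Utility Bounds

**Theorem 5.** *With probability at least $1-1/n$, every node satisfies*
$$|S_a-\mathrm{EBC}_\lambda(a)|\le\gamma\,\mathrm{EBC}_\lambda(a)+\frac{B_a}{2\lambda},\qquad B_a=O\big((d_a+\epsilon^{-1}\ln n)\,\epsilon^{-2}\ln n\big).$$
*For $\gamma=1/2$, the estimates $2\lambda S_a$ are therefore accurate with factor $3\lambda=O(k\epsilon^{-1}\ln^2n)$ and additive error $B_a$ at node $a$.*

The loss comes from pairs with $c_{aij}=O(\Lambda)$, which the table cannot resolve individually. A curator can resolve them more finely in aggregate.

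**Theorem 6.** *Let $\ell=\epsilon^{-1}\ln n$. There is an $\epsilon$-DP mechanism whose estimates are, with probability at least $1-1/n$, $(K,B)$-accurate for*
$$K=O(\ell),\qquad B=n\exp\big(O(\ln^2\ell)\big).$$
*In particular, $B=n^{1+o(1)}$ for fixed $\epsilon$.*

The proof sorts middle nodes by how many unresolved pairs they serve. Light nodes can be sampled. Heavy neighbours of $a$ are few, so we can tabulate an answer for every possible set of them. The union bound over these sets needs a gap between heavy and light nodes, and inclusion–exclusion creates one.

## 7 Lower Bounds

In this section $n$ is sufficiently large and $n^{-1/10}\le\epsilon\le2$. Mechanisms are $\epsilon$-DP and meet their guarantee with probability at least $1/2$ on every graph.

**Theorem 7.** *Any $(K,B)$-accurate mechanism has $B=\Omega(\epsilon^{-1}n\ln n)$. If $B\le n^2/100$, it also has $K\ge\ln n/(4\epsilon)$.*

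**Theorem 8.** *Let $n^{-1/10}\le\gamma\le1/32$. Any mechanism achieving $|\hat c_{ij}-c_{ij}|\le\gamma c_{ij}+B$ for all pairs has $B=\Omega(\ln^2n/(\epsilon\gamma))$.*

Thus the factor in Theorem 6 is optimal up to a constant, and so is the additive term in (2) for fixed $k$. For fixed $\epsilon$, the worst-case additive term in Theorem 5 is optimal too.

## 8 Conclusion and Future Work

All 2-path counts and all EBC scores can be published together under pure edge privacy, and we have determined the best approximation factor for a curator. We do not know whether two parties can attain that factor, or whether the dependence on $k$ must be linear. Practical use would also require smaller constants and a polynomial-time version of Theorem 3.

## Appendix

### A Proof of Theorem 1

Call $h:\{0,1\}^N\to(0,\infty)$ *$\theta$-smooth* if $h(x)\le e^\theta h(x')$ whenever $x,x'$ differ in one bit. The first lemma reduces mechanism design to reweighting a prior.

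**Lemma 9.** *Suppose each output $o$ is acceptable on a set $\mathcal G_o\subseteq\mathcal X_0$. Suppose that for every distribution $\mu$ on $\mathcal X_0$ there are a $\theta$-smooth $h$ and an output $o$ such that the distribution $\nu\propto h\mu$ has $\nu(\mathcal G_o)>1-\beta$. Then some $2\theta$-DP mechanism gives an acceptable output with probability greater than $1-\beta$ on every $x\in\mathcal X_0$.*

*Proof.* For $\theta$-smooth $h$, define $v_{h,o}\in\mathbb R^{\mathcal X_0}$ by
$$v_{h,o}(x)=h(x)\big(\mathbf 1[x\in\mathcal G_o]-(1-\beta)\big).$$
Suppose the convex hull of these vectors misses the open positive orthant. A separating hyperplane then gives a non-zero $\mu\ge0$ with $\langle\mu,v_{h,o}\rangle\le0$ for all $h,o$, contrary to the hypothesis. So some finite convex combination $\sum_j\kappa_jv_{h_j,o_j}$ is positive in every coordinate.

On input $x$, output $o_j$ with probability $\kappa_jh_j(x)/\sum_i\kappa_ih_i(x)$. Numerator and denominator are both $\theta$-smooth, which gives privacy. Positivity at $x$ gives accuracy. ∎

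The second lemma chooses the reweighting. Write $P(y\mid x)$ for the sampler's output probabilities, all of which are positive.

**Lemma 10.** *For every $\mu$ there is a positive distribution $\sigma$ on sampler outputs such that $h(x)=\exp(2\,\mathbb E[\ln\sigma(Y)\mid x])$ and $\nu\propto h\mu$ satisfy:*

*(a) $\mathbb E_{x\sim\nu}\exp(2\,\mathbb E[f(Y)\mid x])\le(\mathbb E_\sigma e^f)^2$ for every real function $f$;*

*(b) $\sigma$ is the law of $Y$ when $x\sim\nu$;*

*(c) $h$ is $2p\ln(1/\eta)$-smooth.*

*Proof.* Let $\sigma$ maximise
$$J(\sigma)=\sum_x\mu(x)\prod_y\sigma(y)^{2P(y\mid x)}$$
over the probability simplex. The function $J$ is continuous, zero on the boundary and positive inside. So a maximiser exists and is positive.

For $\sigma'=\sigma e^f/\mathbb E_\sigma e^f$, we have
$$1\ge\frac{J(\sigma')}{J(\sigma)}=\frac{\mathbb E_\nu\exp(2\,\mathbb E[f(Y)\mid x])}{(\mathbb E_\sigma e^f)^2},$$
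which is (a).

Apply (a) to $tf$ for real $t$. Equality holds at $t=0$, so the two sides have equal derivatives there. Hence $\mathbb E_\nu\mathbb E[f(Y)\mid x]=\mathbb E_\sigma f$ for every $f$, which is (b).

Flipping one visible bit of $y$ changes each $P(y\mid x)$ by a factor of at most $1/\eta$. By (b), the same holds for $\sigma(y)$. Now run the sampler on neighbouring inputs $x,x'$ with the same randomness. The outputs have the same records erased, and differ in at most $p$ bits in expectation. So $|\ln h(x)-\ln h(x')|\le2p\ln(1/\eta)$, which is (c). ∎

**Lemma 11.** *Let $\mu$ be supported on $\mathcal X_0$, and let $\nu$ be as in Lemma 10. If $g$ has scale $b$ on $\mathcal X_0$, then for every $z>0$,*
$$\nu\Big(\big|\sqrt{F_g}-\sqrt{\mathbb E_\nu F_g}\big|>4\sqrt{bz}\Big)\le2e^{-z}.$$

*Proof.* Rescale so that $b=1$. Write $F=F_g$, $m=\mathbb E_\nu F$ and $\Phi(t)=\ln\mathbb E_\nu e^{tF}$. Let $|t|\le1/2$. Using (a) with $f=tg/2$, then (b), then (1), we get
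$$\Phi(t)\le2\ln\mathbb E_\nu\mathbb E[e^{tg(Y)/2}\mid x]\le2\Phi(t'),\qquad t'=t/2+t^2/4.$$
Here $|t'|\le\frac58|t|$, and
$$2(t'+4t'^2)\le t+\tfrac12t^2+\tfrac{25}8t^2\le t+4t^2.$$
Therefore $\delta(t)=\Phi(t)-m(t+4t^2)$ satisfies $\delta(t)\le2\delta(t')$.

The function $\delta$ is smooth with $\delta(0)=\delta'(0)=0$. So $|\delta(t)|\le Ct^2$ on $[-1/2,1/2]$ for some finite $C$. Iterating $j$ times gives $\delta(t)\le C(25/32)^j$, which tends to zero. Hence
$$\mathbb E_\nu e^{t(F-m)}\le e^{4mt^2}\qquad(|t|\le1/2).$$

If $m\ge z$, Markov's inequality with $t=\pm\frac12\sqrt{z/m}$ gives $|F-m|\le4\sqrt{mz}$ except with probability $2e^{-z}$. If $m<z$, taking $t=\pm\frac12$ gives $|F-m|\le4z$ except with that probability. Finally, $|\sqrt F-\sqrt m|$ is at most $|F-m|/\sqrt m$ in the first case and at most $\sqrt{|F-m|}$ in the second. ∎

To prove Theorem 1, fix $\mu$ and take $h,\nu$ from Lemma 10. By Lemma 11, the set of $x\in\mathcal X_0$ satisfying
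$$\big|\sqrt{F_g(x)}-\sqrt{\mathbb E_\nu F_g}\big|\le4\sqrt{b_gz_g}\quad\text{for all }g$$
has $\nu$-measure greater than $1-\beta$. Any one member $\hat x$ of this set is an acceptable output for all its members. Now apply Lemma 9 with $\theta=2p\ln(1/\eta)$. ∎

### B Proof of Corollary 2

Give every record the rate $p_0=\epsilon/(4\Delta\ln(Md))<1$. Put $\eta=1/(Md)$ and $z=\ln(4Q/\beta)$, and let $\mathcal X_0$ contain all inputs.

For a query $q$, take $g(Y)=\sum_rq_r(Y_r)$ with $q_r(\bot)=0$. This is a sum of independent variables in $[0,1]$, so
$$\ln\mathbb E[e^{tg}\mid x]\le(e^t-1)F_g(x)\qquad(t\in\mathbb R).\tag{3}$$
Thus $g$ has scale 1.

A sampled record is altered with probability at most $d\eta$, so $|F_g(x)/p_0-q(x)|\le Md\eta=1$ for every $x$. Theorem 1 gives an $\epsilon$-DP mechanism with
$$|\sqrt{q(\hat x)}-\sqrt{q(x)}|\le8\sqrt{z/p_0}+2\le10\sqrt{z/p_0},$$
which is the stated bound. ∎

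### C Proof of Theorem 3

Use Corollary 2 with $\Delta=2$, $Md\le n^2$, $Q\le n^3$ and $\beta=n^{-3}$. Since $\ln(4n^6)\le8\ln n$, each share has square-root error at most $\sqrt{\Lambda/k}$. This holds for all $k\le n$ parties with probability at least $1-n^{-2}$.

The number $\sqrt{c_U}$ is the Euclidean norm of $(\sqrt{c_U^\alpha})_\alpha$, so the triangle inequality gives the first claim. Then
$$|\hat c_U-c_U|\le2\sqrt{c_U\Lambda}+\Lambda\le\gamma c_U+2\Lambda/\gamma.\qquad∎$$

### D Proof of Theorems 4 and 5

*Privacy.* Steps 1–3 each cost $\epsilon/4$. Fix all first-round messages, replacing malformed ones by defaults. We have $|Z_{ij}|\le1+4/\epsilon\le5/\epsilon$.

Changing an edge affects the sums in Step 4 only at its two endpoints. At an endpoint $a$, the set $N'_a$ gains at most one node and loses at most one. Its sum therefore changes by at most $10D_a/(\epsilon\lambda)$. Each endpoint costs $\epsilon/8$, so Step 4 costs $\epsilon/4$.

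*Accuracy.* Apply (2) with $\gamma/2$ to get $|\hat c_U-c_U|\le\frac\gamma2(\lambda+c_U)$. Each weight $1/(\lambda+\hat c_{aij})$ is then within a factor $1\pm\gamma$ of $1/(\lambda+c_{aij})$.

For each $a$, each of the following fails with probability at most $n^{-4}$:

- The bound $d_a\le D_a\le d_a+64\epsilon^{-1}\ln n+1$ holds, so $N'_a=N_a$.
- The weighted sum of $Z_{ij}-\mathbf 1[\{i,j\}\notin E]$ over pairs in $N_a$ has magnitude $O(d_a\sqrt{\ln n}/(\epsilon\lambda))$. This is Hoeffding's inequality: the $Z_{ij}$ are unbiased, mutually independent, and independent of the weights.
- The noise in Step 4 has magnitude at most $320D_a\ln n/(\epsilon^2\lambda)$.

Adding these errors proves the bound. The total failure probability is at most $n^{-2}+3n^{-3}\le1/n$. The last claim follows from $\mathrm{EBC}/\lambda\le\mathrm{EBC}_\lambda\le\mathrm{EBC}$. ∎

### E Proof of Theorem 6

We use one published inequality. Let $R$ be a random set with independent memberships. Let $f\ge0$ be a monotone submodular set function with increments at most 1. Then $f(R)$ is self-bounding, so by [19, Theorem 6.12],
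$$\ln\mathbb E e^{tf(R)}\le(e^t-1)\,\mathbb Ef(R)\qquad(t\in\mathbb R).\tag{4}$$

The mechanism has four stages. Each is $\epsilon/4$-DP whatever the earlier outputs are, and each fails with probability at most $n^{-2}$ if the earlier stages succeed. Set
$$\Lambda=51200\epsilon^{-1}\ln^2n,\quad\Gamma=2n\Lambda,\quad\rho=\frac{\epsilon}{192\ln n},\quad\tau=\Lambda^{11},\quad S=\lceil\log_2(240\Lambda)\rceil.$$
Note that $\Lambda\ge51200$, $\rho\Lambda\ge1$ and $2^S\le480\Lambda$.

**Stage 1: path counts.** Release $\hat c$ by Theorem 3 with $k=1$. Call $\{i,j\}$ *thin* for $a$ if $\hat c_{aij}\le4\Lambda$, and *thick* otherwise. On success, thin pairs have $c_{aij}\le9\Lambda$, and thick pairs have
$$\tfrac14\le\frac{1+c_{aij}}{1+\hat c_{aij}}\le\tfrac94.\tag{5}$$
Split $\mathrm{EBC}(a)=\mathrm{thin}(a)+\mathrm{thick}(a)$ accordingly.

**Stage 2: levels.** Let $P_a$ be the set of thin open pairs of $a$. For $w\ne a$, define
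$$u_a=\sum_{\text{thick open }\{i,j\}}\frac1{1+\hat c_{aij}},\qquad m_a=|P_a|,\qquad m_a(w)=|\{\{i,j\}\in P_a:w\in N_i\cap N_j\}|.$$
The *pair record* $\{i,j\}$ consists of all coordinates incident to $i$ or $j$. Each quantity above is a sum of $[0,1]$-valued functions of pair records. Apply Corollary 2 with $\Delta=2n$, $Md\le n^3$, $Q\le n^3$ and $\beta=n^{-2}$. This releases $\hat u_a,\hat m_a,\hat m_a(w)$ with square-root errors at most $\sqrt\Gamma$.

Let $\mathcal X_0$ be the set of graphs for which the published outputs of Stages 1 and 2 meet their guarantees. This set is public. If it is empty, output zeros. The estimates below hold for every graph in $\mathcal X_0$.

Call $a$ *active* if $\hat m_a\ge4\tau^S\Gamma$. An inactive node has $\mathrm{thin}(a)\le m_a\le9\tau^S\Gamma$. From now on $a$ is active, and we drop it from subscripts of $m$ and $P$.

The *level* of $w\ne a$ is the least $s\in\{1,\dots,S\}$ with $\hat m(w)\ge\tau^{-s}\hat m$, or $S+1$ if there is none. For $1\le s\le S$ we have $\sqrt\Gamma\le\frac12\sqrt{\tau^{-s}\hat m}$. It follows that $\hat m/4\le m\le9\hat m/4$ and
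$$m(w)\ge\tfrac14\tau^{-s}\hat m\ \text{ at levels}\le s,\qquad m(w)\le\tfrac94\tau^{-s}\hat m\ \text{ at levels}>s.\tag{6}$$
Also $\sum_{w\in N_a}m(w)=\sum_{\{i,j\}\in P}c_{aij}\le9\Lambda m$. Hence
$$N_a\text{ contains at most }81\Lambda\tau^{s-1}\text{ nodes of level below }s.\tag{7}$$

For $X\subseteq V\setminus\{a\}$, define
$$\Psi(X)=\sum_{\{i,j\}\in P}\int_0^1(1-\theta\rho)^{|X\cap N_i\cap N_j|}\,d\theta.$$
Adding or removing a node $w$ changes $\Psi$ by at most $m(w)$. Since $\frac1{1+c}\le\int_0^1(1-\theta\rho)^c\,d\theta\le\frac1{\rho(1+c)}$, we have
$$\mathrm{thin}(a)\le\Psi(N_a)\le\mathrm{thin}(a)/\rho,\qquad\frac{\hat m}{40\Lambda}\le\Psi(N_a)\le\tfrac94\hat m.\tag{8}$$
It therefore suffices to release $\Psi(N_a)$ within a constant factor.

**Stage 3: a table omitting a level.** For $I\subseteq\{1,\dots,S\}$, let $L_I$ be the set of nodes with level in $I\cup\{S+1\}$. For proper $I$, let $s$ be the least level missing from $I$. Split $L_I$ into $L_I^-$ (levels below $s$) and $L_I^+$ (levels above $s$).

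For every active $a$, every proper $I$, and every $H\subseteq L_I^-$ with $|H|\le2\Lambda^2\tau^{s-1}$, we release a number $T(I,H)$ such that
$$\big|T(I,H)-\Psi\big(H\cup(N_a\cap L_I^+)\big)\big|\le70\Lambda^{-4}\hat m.\tag{9}$$

One application of Theorem 1 produces all these numbers. The sampler has the pair records at rate $\rho/n$, a singleton record for each coordinate at rate $\rho$, and $\eta=n^{-4}$. Its exposure is at most $3\rho$, so the privacy cost is at most $48\rho\ln n=\epsilon/4$.

*The statistic.* Given $(a,I,H)$, let $R$ be the set of $w\in L_I^+$ whose singleton record $\{a,w\}$ is sampled and reads 1. Consider each sampled pair record that, as read, shows a thin open pair of $a$. Let $C$ be the common neighbourhood it shows. The statistic $g$ is the sum over these records of
$$1-\int_0^1(1-\theta\rho)^{|H\cap C|}(1-\theta)^{|R\cap C|}\,d\theta.$$
Each term lies in $[0,1]$ and is monotone and submodular in $R$.

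*Its mean.* Without flips, $\mathbb E(1-\theta)^{|R\cap C|}=(1-\theta\rho)^{|N_a\cap L_I^+\cap C|}$. Each of the at most $n^2/2$ terms depends on at most $3n$ bits that may be flipped. Hence
$$\Big|\tfrac n\rho F_g-m+\Psi\big(H\cup(N_a\cap L_I^+)\big)\Big|\le1.\tag{10}$$
In particular $F_g\le3\rho\hat m/n$ on $\mathcal X_0$.

*Its scale.* The function $\bar g(R)=\mathbb E[g\mid R,x]$ is non-negative, monotone and submodular. By (6), its increment at $w\in L_I^+$ is at most
$$\tfrac\rho n\big(m(w)+1\big)\le b':=3\rho\tau^{-s}\hat m/n,$$
where the added 1 accounts for flips. Since $a$ is active, $b'\ge24\rho\Lambda\ge1$.

Given $R$, the variable $g/b'$ is a sum of independent terms in $[0,1]$. Apply (3) conditionally on $R$, and then (4) to $\bar g/b'$. For $|t|\le1/8$ this gives
$$\ln\mathbb E[e^{tg/b'}\mid x]\le\big(e^{e^t-1}-1\big)F_g/b'\le(t+2t^2)F_g/b'.$$
So $g$ has scale $b_g=2b'$ on $\mathcal X_0$.

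*The release.* Take $z_g=\Lambda^3\tau^{s-1}$. For each $(a,I)$ there are at most $n^{2\Lambda^2\tau^{s-1}}$ sets $H$. Therefore
$$2\sum_ge^{-z_g}\le2n2^Se^{-\Lambda^3/2}<n^{-2}.$$
Since $b_gz_g=6\Lambda^{-8}\rho\hat m/n$, Theorem 1 returns $\hat x\in\mathcal X_0$ with
$$\tfrac n\rho|F_g(\hat x)-F_g(x)|\le8\sqrt6\cdot2\sqrt3\,\Lambda^{-4}\hat m\le68\Lambda^{-4}\hat m.$$
Set $T(I,H)=\hat m-\frac n\rho F_g(\hat x)$. Both $1$ and $|\hat m-m|\le\frac52\sqrt{\hat m\Gamma}$ are at most $\Lambda^{-4}\hat m$. So (10) gives (9).

**Stage 4: private lookup.** For $y_1,\dots,y_{S+1}\in[0,1]$,
$$\Big|y_{S+1}\prod_{s=1}^S(y_s-\tfrac12)\Big|\le2^{-S}.$$
Take $y_s=(1-\theta\rho)^{n_s}$, where $n_s$ counts the level-$s$ nodes of $X\cap N_i\cap N_j$. Expand the product, integrate over $\theta$ and sum over $P$. This yields
$$\Big|\Psi(X)+\sum_{I\text{ proper}}(-\tfrac12)^{S-|I|}\,\Psi(X\cap L_I)\Big|\le2^{-S}m.\tag{11}$$
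Define the public function
$$W(X)=-\sum_{I\text{ proper}}(-\tfrac12)^{S-|I|}\,T(I,X\cap L_I^-),$$
with $W(X)=0$ if a required entry is absent.

Suppose $|X\triangle N_a|\le\Lambda^2$. All entries are then present, by (7). By (6), replacing $N_a\cap L_I^+$ with $X\cap L_I^+$ in (9) adds error at most $\frac94\Lambda^2\hat m/\tau\le\Lambda^{-4}\hat m$. With (11), we obtain
$$|W(X)-\Psi(X)|\le\tfrac94\,2^{-S}\hat m+71\cdot2^S\Lambda^{-4}\hat m\le\frac{\hat m}{40\Lambda}.$$

Put $W^+=\max\{W,0\}+\hat m/(40\Lambda)$. By (8), $W^+(N_a)\le3\Psi(N_a)$. We also claim that, for every $X$,
$$W^+(X)\ge e^{-2\rho|X\triangle N_a|}\,\Psi(N_a).$$
If $|X\triangle N_a|\le\Lambda^2$, this holds because $W^+(X)\ge\Psi(X)\ge(1-\rho)^{|X\triangle N_a|}\Psi(N_a)$. Otherwise the right side is at most $\frac94e^{-2\Lambda}\hat m\le\hat m/(40\Lambda)$.

Now define
$$f_a(X')=\min_X\big(\ln W^+(X)+2\rho|X\triangle X'|\big).$$
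Whatever the table contains, $f_a$ changes by at most $2\rho$ when $X'$ changes by one node. On success, $\Psi(N_a)\le e^{f_a(N_a)}\le3\Psi(N_a)$.

An edge affects two neighbourhoods, so the vector of values $f_a(N_a)$ has $L_1$-sensitivity at most $4\rho$. Release
$$\psi_a=\exp\big(f_a(N_a)+\mathrm{Lap}(16\rho/\epsilon)\big).$$
The noise scale is $1/(12\ln n)$, so all noises lie in $[-1/4,1/4]$ except with probability $n^{-2}$. By (8), $\mathrm{thin}(a)\le2\psi_a\le8\,\mathrm{thin}(a)/\rho$. Set $\psi_a=0$ for inactive nodes.

**Output.** Publish $\mathrm{pEBC}(a)=8\hat u_a+2\psi_a$. We have $u_a\le2\hat u_a+2\Gamma$ and $\hat u_a\le2u_a+2\Gamma$. Together with (5), these give
$$\mathrm{thick}(a)-8\Gamma\le8\hat u_a\le36\,\mathrm{thick}(a)+16\Gamma.$$
The estimates are therefore $(K,B)$-accurate with $K=8/\rho=1536\ell$ and $B=O(\tau^S\Gamma)=n\exp(O(\ln^2\ell))$. The failure probability is at most $4n^{-2}\le1/n$. ∎

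### F Proof of Theorem 7

We use the following packing fact. Suppose more than $2e^{\epsilon h}$ graphs each lie within $h$ edge changes of a graph $G_0$. Then two of them share an acceptable output. Indeed, by group privacy, each graph's acceptable set has probability at least $e^{-\epsilon h}/2$ on input $G_0$.

Let $h=\lfloor\ln n/(2\epsilon)\rfloor$. Take disjoint node sets $C,J,H$ with $|C|=|J|=\lfloor n/3\rfloor$ and $|H|=h$. In $G_0$, join all of $C$ to all of $J$, and add the further edges specified below. For $a\in C$, obtain $G_a$ by also joining $a$ to all of $H$. Since $|C|>2\sqrt n\ge2e^{\epsilon h}$, some $G_a$ and $G_{a'}$ with $a\ne a'$ share an acceptable output.

For the first claim, make $J$ a clique. Then $\mathrm{EBC}(a)$ is $0$ in $G_{a'}$ and at least $h|J|$ in $G_a$. Hence $2B\ge h|J|$.

For the second claim, leave $J$ independent, and make $H$ a clique joined to all of $J$. Put $M=\binom{|J|}2$. Then $\mathrm{EBC}(a)$ is $M$ in $G_{a'}$ and $M/(h+1)$ in $G_a$. Hence
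$$M-B\le KM/(h+1)+B.$$
Since $B\le n^2/100\le M/4$, we get $K\ge(h+1)/2\ge\ln n/(4\epsilon)$. ∎

The same bounds hold for one fixed node $a$ at confidence $1-1/n$. In that case $G_0$ and $G_a$ share an acceptable output, because $(1-1/n)e^{-\epsilon h}>1/n$.

### G Proof of Theorem 8

For even $N$ and integer $0\le t\le N/8$, [20, Proposition 7.3.2] gives
$$\Pr[\mathrm{Bin}(N,\tfrac12)\ge N/2+t]\ge\tfrac1{15}e^{-16t^2/N}.\tag{12}$$

Set $u=\lfloor\ln n/(512\gamma^2)\rfloor$, $q=\lceil n^{1/4}\rceil$ and $g=\lfloor\ln n/(20\epsilon)\rfloor$. Greedy selection gives a code in $\{1,\dots,q\}^u$ with minimum distance at least $u/2$ and at least $q^u/(2^uq^{u/2})\ge n^{u/10}$ words.

Take a node $i$, a set $J$ of $\lfloor n/2\rfloor$ nodes, and $uq$ groups of $g$ nodes each, indexed by $\{1,\dots,u\}\times\{1,\dots,q\}$. These fit disjointly because $uqg=o(n)$. In $G_0$, join each $j\in J$ to each whole group independently with probability $1/2$. For a codeword $y$, obtain $G_y$ by joining $i$ to the groups $(r,y_r)$ for $1\le r\le u$. This adds $ug$ edges, and $c_{ij}\le ug$ for all $j$.

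For codewords $y,y'$ at distance $\delta$, the difference $c_{ij}(G_y)-c_{ij}(G_{y'})$ is distributed as $g(\mathrm{Bin}(2\delta,\frac12)-\delta)$. Apply (12) with $N=2\delta\ge u$ and $t=\lceil3\gamma u\rceil\le4\gamma u\le u/8$. The difference is at least $3\gamma ug$ with probability at least $n^{-1/2}/15$, independently over $j\in J$.

The probability that some pair of codewords has no such $j$ is at most $q^{2u}e^{-\Omega(\sqrt n)}<1$. Fix $G_0$ for which every pair has one.

Since $n^{u/10}>2n^{u/20}\ge2e^{\epsilon ug}$, the packing fact gives two codewords whose graphs share an acceptable output. For their separating node $j$, this forces $3\gamma ug\le2(\gamma ug+B)$. Hence $B\ge\gamma ug/2=\Omega(\ln^2n/(\epsilon\gamma))$. ∎
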